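# Removing Residual Unfairness with Aggregate Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier adjusted for fairness on censored data can remain unfair on the population it serves. Reweighting removes this residual unfairness if the covariate distribution of that population is known, but often only census-style aggregates are. We ask which aggregates suffice when nothing is assumed about the rest of the distribution. For a logistic score on $d$ binary covariates, with coefficients of bounded $\ell_1$ norm, and a benchmark of all $t$-way tables, the two standard criteria behave very differently. Equal opportunity can be guaranteed at an excess loss of order $1/t$, whatever $d$ is. A policy guaranteed to satisfy equalized odds is generically no better than a lottery until $t\approx d/2$, and in the worst case becomes useful only at $t=d-\Theta(d/\log d)$. In contrast, $k$ averages tailored to the score guarantee either criterion at an excess loss of order $\min\{1/k,\Gamma/k^2\}$, where $\Gamma$ bounds the propensity ratio. We prove that no choice of $k$ averages does better.

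## 1. Introduction

Institutions that learn decision rules from their own records see outcomes only for the people they once selected. Kallus & Zhou (2018) showed that a fairness adjustment computed on such records can leave *residual unfairness* on the target population, and that reweighting toward a benchmark of that population corrects it.

The benchmark, however, is seldom a full distribution. In their study of Stop, Question, and Frisk (SQF), the census gave population counts by precinct and race, while the score used some thirty further indicators. They assumed that, given precinct and race, these are distributed alike among people stopped and the public. The stop data cannot test this assumption.

We ask how much must be published about the target population to do without any such assumption. The policy must then be fair on *every* population that agrees with the published figures. Our contributions are these:

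- We characterize the policies that an aggregate benchmark certifies as fair.
- We determine the order of marginal tables that each criterion needs. Low orders suffice for equal opportunity. Exact equalized odds can remain out of useful reach when all but $2^{o(d)}$ of the $2^d$ degrees of freedom of the population are published.
- We show that a table of the score itself repairs both criteria, and that it is minimax optimal, up to constants, among all benchmarks of its size.
- We show that the SQF benchmark alone certifies no threshold policy other than a lottery.

## 2. Problem Setting

An individual has covariates $X\in\mathcal X$, group $A\in[m]$ with $m\ge2$, and label $Y\in\{0,1\}$. The events $Z=1$ and $T=1$ mark the training and target populations. As in Sec. 5 of Kallus & Zhou (2018), labels are missing at random, so the score $R=\mathbb P(Y=1\mid X,A)$ is the same in both. We work at the population level and treat $R$ as known.

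A *target* $\mu$ consists of group shares $\pi_a>0$ and the laws $\mu_a$ of $X$ given $A=a,T=1$. Write $\mathbb E_a$ for expectation under $\mu_a$ and $b_a=\mathbb E_aR\in(0,1)$ for the base rate. A policy $h(x,a)\in[0,1]$ is the probability of deciding $\hat Y=1$. Its rates on the target are

$$\mathrm{TPR}_a=\frac{\mathbb E_a[Rh]}{b_a},\qquad \mathrm{FPR}_a=\frac{\mathbb E_a[(1-R)h]}{1-b_a}.$$

*Equal opportunity* asks that $\mathrm{TPR}_a$ not depend on $a$, and *equalized odds* asks this of both rates (Hardt et al., 2016). The *disparities* of a policy are the signed differences between groups in the rates that the criterion constrains. A constant policy is a *lottery*.

False positives cost $\lambda\in(0,1)$ and false negatives cost $1-\lambda$. Up to a term not involving $h$, the loss is $-U(h)$, where

$$U(h)=\sum_a\pi_a\,\mathbb E_a[(R-\lambda)h].$$

The *regret* of a fair policy is its excess loss over the best fair policy chosen with full knowledge of $\mu$.

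**Definition 1** (Aggregate benchmark). For each group, fix a finite-dimensional space $V_a$ of bounded functions of $X$ that contains the constants. It may depend on the score and the training distribution, but not on the target. The benchmark reports the shares $\pi_a$ and the averages $\mathbb E_af$ for $f\in V_a$. It has *size* $k$ if $\dim V_a\le k+1$ for all $a$. Targets with the same report are *compatible*.

**Definition 2** (Certified policy). A policy is *certified* at $\mu$ if it is fair on every target compatible with $\mu$. An *adjustment* maps reports to policies. It *removes residual unfairness* if its output is always certified.

Regret bounds refer to targets with all $b_a\in[\beta,1-\beta]$, for a fixed $\beta\in(0,1/4]$. The fairness guarantees need no such restriction. Lower bounds on regret use $m=2$ and $\lambda=1/2$. Constants $c,C>0$ may change from line to line and depend only on $\beta$ and the bound $B$ of Sec. 4.2.

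## 3. Related Work

**Fairness Under Censoring and Shift.** Following Kallus & Zhou (2018), Rezaei et al. (2021) and Coston et al. (2021) treat fairness under covariate shift and selective labels using individual-level covariates from the target. Mandal et al. (2020) seek approximate fairness over a set of reweightings of the training data. Lechner et al. (2021) show that, apart from degenerate cases, no fixed classifier satisfies equalized odds under all covariate distributions. This corresponds to an empty benchmark. Asiaee & Aryan (2026) show that equalized odds survives shifts that change only the groups' base rates. Other work bounds disparities or fairness-accuracy frontiers from incomplete information (Sabato & Yom-Tov, 2020; Kallus et al., 2022; Liu et al., 2026). We know of no earlier result on how much aggregate information is needed to construct a policy that is fair under otherwise arbitrary covariate shift.

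**Calibration Weighting and Polynomial Methods.** Matching population totals gives exact answers for functions in their span, which is the basis of survey calibration (Deville & Särndal, 1992). Prop. 1 applies this principle. Our other proofs borrow the approximation theorems of Jackson and Bernstein (DeVore & Lorentz, 1993), the degree-halving device of Smolensky (1987), symmetrization (Minsky & Papert, 1969), interpolation at squares as in Špalek (2008), and a trace argument standard in the theory of widths (Pinkus, 1985).

## 4. Residual Unfairness Under Marginal Tables

**An Illustrative Example: Loan Application.** Applicants have two binary credentials. Those holding zero, one and two of them repay with probability $1/4$, $1/2$ and $3/4$. The benchmark reports that each credential is held by half of each group. A group's distribution over the number of credentials is then $(q,1-2q,q)$, with $q\in[0,1/2]$ unknown.

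Approving everyone with a credential gives $\mathrm{TPR}=1-q/2$, so the inequity of opportunity can reach $1/4$. Approving with probabilities $(0,3/4,1)$ gives $\mathrm{TPR}=3/4$ for every $q$, so this policy is certified for equal opportunity. Its false positive rate is $3/4-q$, which the benchmark does not determine. In fact no useful policy is certified for equalized odds, because one group might have $q=0$, which forces $\mathrm{TPR}=\mathrm{FPR}$.

### 4.1. Certificates of Fairness

**Proposition 1** (Certificates). *A policy $h$ is certified for equal opportunity at $\mu$ if there is a $\tau$ such that, in every group,*

$$P:=R(h-\tau)\in V_a\quad\text{and}\quad\mathbb E_aP=0.\tag{1}$$

*It is certified for equalized odds if there is also a $\varphi$ such that, in every group,*

$$Q:=(1-R)(h-\varphi)\in V_a\quad\text{and}\quad\mathbb E_aQ=0.\tag{2}$$

*If $\mathcal X$ is finite and every $\mu_a$ has full support, these conditions are necessary. They remain necessary if fairness is required only on the compatible targets in an arbitrarily small neighborhood of $\mu$.*

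Equal opportunity lets us pick $P$ and solve for $h$. Equalized odds requires two elements of $V_a$ to yield the same $h$. This is the source of the gap between the criteria.

### 4.2. How Many Covariates Must Be Cross-Tabulated

Let $\mathcal X=\{-1,1\}^d$. Suppose that in each group, with coefficients that may depend on the group,

$$R=\sigma(s),\qquad \sigma(s)=\frac1{1+e^{-s}},\qquad s=w_0+\sum_{j=1}^dw_jx_j,\qquad \sum_{j=0}^d|w_j|\le B,$$

where $B\ge2$ is fixed. The benchmark *of order* $t\in[d]$ reports the joint distribution of every $t$ covariates in each group. Thus $V_a=V^{(t)}$, the span of the functions of at most $t$ coordinates.

**Proposition 2** (Equal opportunity from low-order tables). *For equal opportunity, some adjustment removes residual unfairness with regret at most $C/t$. If $t\le d/4-2$, there is a score for which every adjustment that removes residual unfairness has regret at least $c/t$ on some target.*

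The bound depends neither on $d$ nor on the severity of the censoring. For equalized odds, low-order tables certify nothing of use.

**Proposition 3** (Equalized odds needs half of the covariates).

*(a) Suppose $t\le d/2-1$ and that $w_1,\dots,w_d\ne0$ in some group. For all but finitely many values of that group's intercept, every policy certified for equalized odds at a full-support target has $\mathrm{TPR}=\mathrm{FPR}$.*

*(b) Suppose $t\ge d/2+1$. At every target on which the score is nonconstant in each group, some policy certified for equalized odds has $\mathrm{TPR}>\mathrm{FPR}$.*

The policy in (b) may beat a lottery by very little. A useful margin requires passing a second, much later threshold.

**Proposition 4** (Useful equalized odds needs nearly all of them). *There are constants $c,C$ such that the following hold for equalized odds when $d\ge C$.*

*(a) If $t\ge d-cd/\log d$, then for every score some adjustment removes residual unfairness with regret at most $C/d$.*

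*(b) If $t\le d-Cd/\log d$, there is a score for which every policy certified at a full-support target has $|\mathrm{TPR}-\mathrm{FPR}|\le2^{-d}$. On one such target, every certified policy has regret at least $c$.*

At the largest order covered by (b), the benchmark omits only $\sum_{i>t}\binom di=2^{o(d)}$ of the $2^d$ numbers that describe a group. By the last sentence of Prop. 1, knowing that the censoring was mild does not help.

### 4.3. Interpretation When Small Disparities Are Tolerated

Props. 3 and 4 concern exact fairness, and for fixed $B$ the violations at stake can be small. By eq. (5) in Sec. A, if a policy is a polynomial of degree at most $t/2$ in $s$, the tables determine its rates to within $Ce^{-ct}$. When each coefficient has constant size, so that $B$ grows with $d$, the violations become large.

**Proposition 5** (Strong scores). *Let $m=2$, let $d$ be even, and let $s=\frac{\log3}2\sum_jx_j$. Suppose $t\le d/16$ and put $\gamma=64t^2/d^2$. There is a target on which some equalized odds policy has $\mathrm{TPR}-\mathrm{FPR}\ge(1-\gamma)/2$. On that target, any policy whose disparities are at most $\delta$ in magnitude on all compatible targets has $\mathrm{TPR}_a-\mathrm{FPR}_a\le2\delta+\gamma$ in both groups.*

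For $t=o(d)$, a policy's worst-case residual unfairness is therefore at least about half of its advantage over a lottery.

## 5. Fairness Adjustment via Tabulating the Score

Suppose now that we may choose the published averages in advance. Let $\mathcal X$ and $R$ be arbitrary. Say that a target has *ratio at most* $\Gamma$ if each $\mu_a$ has density at most $\Gamma$ with respect to the training law of group $a$. This density is the normalized reweighting function of Kallus & Zhou (2018). The value $\Gamma=\infty$ imposes no restriction.

A *score table* divides $[0,1]$ into cells and reports each group's share and total score in each cell. It gives the exact target distribution of (cell, $A$, $Y$). We can therefore apply the adjustment of Hardt et al. (2016) to the cell in place of the score.

**Proposition 6** (Score tables suffice). *For $k\ge6$ there is a score table of size $k$ for which this adjustment removes residual unfairness under either criterion. For every $\Gamma$, its regret on targets of ratio at most $\Gamma$ is at most $C\min\{1/k,\Gamma/k^2\}$.*

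One might hope to do better with moments, overlapping tables or compressed measurements. The next result rules this out, even if some unfairness is tolerated.

**Proposition 7** (No benchmark does better). *For either criterion there are a score and a training distribution with the following property. For every $\Gamma\ge2$, every benchmark of size $k\ge1$ and every adjustment, there is a target of ratio at most $\Gamma$ on which at least one of these holds:*

*(i) the output has a disparity of magnitude at least $c\min\{k^{-1/2},\Gamma/k\}$;*

*(ii) another policy with the same disparities has a loss smaller by at least $c\min\{1/k,\Gamma/k^2\}$.*

In particular, the minimax regret of removing residual unfairness with $k$ averages per group is $\Theta(\min\{1/k,\Gamma/k^2\})$ for both criteria.

## 6. Case Study: Stop, Question, and Frisk

In the SQF benchmark, $A$ is race and $V_a$ consists of the functions of the precinct $W$.

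**Corollary 8.** *Suppose $\mathcal X$ is finite, the target has full support, and $R\in(0,1)$ takes at least three values within each precinct and race. Then only lotteries are certified for equalized odds. The policies certified for equal opportunity are those of the form $h=\tau+f_a(W)/R$ with $\mathbb E_af_a=0$. Among these, only lotteries are nondecreasing in $R$ within each precinct and race.*

Some assumption on the remaining covariates is thus indispensable for establishing that a threshold policy is fair from this benchmark. More cross-tabulation is a poor substitute. With a generic logistic score on 30 freely varying indicators, all 14-way tables together certify no equalized odds policy better than a lottery. A score table would suffice, although producing it requires measuring the covariates on the target population.

## 7. Conclusion

Residual unfairness can be removed using aggregate benchmarks alone, and the choice of aggregates matters far more than their number. Marginal tables serve equal opportunity well and exact equalized odds poorly, while one table of the score is minimax optimal for both. These guarantees assume a known score and labels missing at random. They do not cover errors in estimating the score.

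## References

- Asiaee, A. and Aryan, K. Fairness under group-conditional prior probability shift. arXiv:2602.05144, 2026.
- Coston, A., Rambachan, A., and Chouldechova, A. Characterizing fairness over the set of good models under selective labels. *ICML*, 2021.
- Deville, J.-C. and Särndal, C.-E. Calibration estimators in survey sampling. *JASA*, 1992.
- DeVore, R. and Lorentz, G. *Constructive Approximation*. Springer, 1993.
- Hardt, M., Price, E., and Srebro, N. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
- Kallus, N., Mao, X., and Zhou, A. Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science*, 2022.
- Kallus, N. and Zhou, A. Residual unfairness in fair machine learning from prejudiced data. *ICML*, 2018.
- Lechner, T., Ben-David, S., Agarwal, S., and Ananthakrishnan, N. Impossibility results for fair representations. arXiv:2107.03483, 2021.
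- Liu, Y., Molinari, F., and Velez, A. Identification and inference for algorithmic frontiers with selective labels. arXiv:2606.14977, 2026.
- Mandal, D., Deng, S., Jana, S., Wing, J., and Hsu, D. Ensuring fairness beyond the training data. *NeurIPS*, 2020.
- Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.
- Pinkus, A. *n-Widths in Approximation Theory*. Springer, 1985.
- Rezaei, A., Liu, A., Memarrast, O., and Ziebart, B. Robust fairness under covariate shift. *AAAI*, 2021.
- Sabato, S. and Yom-Tov, E. Bounding the fairness and accuracy of classifiers from population statistics. *ICML*, 2020.
- Smolensky, R. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.
- Špalek, R. A dual polynomial for OR. arXiv:0803.4516, 2008.

## A. Omitted Proofs

### A.1. Certificates and Score Tables

*Proof of Prop. 1.* Elements of $V_a$ have the same mean on all compatible targets. So (1) gives $\mathrm{TPR}_a=\tau$ on all of them, and (2) gives $\mathrm{FPR}_a=\varphi$.

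Conversely, let $\tau$ be the common true positive rate at $\mu$, so that $\mathbb E_aP=0$. Let $\nu$ be a signed measure that annihilates $V_a$. For small $\epsilon$, replacing $\mu_a$ by $\mu_a+\epsilon\nu$ gives a compatible target. The other groups still have rate $\tau$, so group $a$ does too, and $\int P\,d\nu=0$. As $\nu$ was arbitrary, $P\in V_a$. The argument for $Q$ is identical. □

*Proof of Cor. 8.* The form of $h$ is (1). If $h$ is nondecreasing in $R$, then $f_a\le0$, and $\mathbb E_af_a=0$ forces $f_a=0$. For equalized odds, $\tau+f/R=\varphi+\tilde f/(1-R)$ with $f,\tilde f$ constant within a precinct and race. The quadratic $(\tau-\varphi)R(1-R)+f(1-R)-\tilde fR$ then has three roots, so $\tau=\varphi$ and $f=\tilde f=0$. □

All our regret upper bounds use the next lemma. For $u,v\in\mathbb R$, write $g=uR+v(1-R)$ and $g_+=\max\{g,0\}$.

**Lemma 9.** *For each $a$ and $(\tau,\varphi)\in[0,1]^2$, let $H_a(\tau,\varphi)$ be a convex set of policies with $R(h-\tau)\in V_a$ and, for equalized odds, $(1-R)(h-\varphi)\in V_a$. Let $\epsilon>0$ and suppose that for all $a,\tau,\varphi,u,v$,*

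$$\sup_{h\in H_a(\tau,\varphi)}\mathbb E_a[gh]\ge\mathbb E_a[g_+]-\epsilon(|u|+|v|).\tag{3}$$

*Then for every fair $h^*$ there is a certified $h$ with $U(h)\ge U(h^*)-8\epsilon/\beta$. In each group, $h$ is constant or lies in some $H_a(\tau,\varphi)$.*

*Proof.* Let $h^*$ have rates $(\tau^*,\varphi_a^*)$. Put $\eta=2\epsilon/\beta$ and $\tau=\max\{\tau^*-\eta,0\}$. If $\tau^*-\varphi_a^*<4\eta$, use the constant $\tau$ in group $a$.

Otherwise put $\varphi_a=\varphi_a^*+\eta$. The set $K$ of all rate pairs attainable in group $a$ is convex and contains the diagonal and $(\tau^*,\varphi_a^*)$. It therefore contains every $(\tau',\varphi')$ with $\varphi_a^*\le\varphi'\le\tau'\le\tau^*$. In particular it contains the sup-norm ball of radius $\eta$ about $(\tau,\varphi_a)$.

Let $K'$ be the convex set of rate pairs attained by $H_a(\tau,\varphi_a)$. By (3), the support function of $K'$ in direction $(u,v)$ is at least that of $K$ minus $(\eta/2)(|u|+|v|)$. So the closure of $K'$ contains the ball of radius $\eta/2$, and $K'$ contains its center. Use a policy in $H_a(\tau,\varphi_a)$ with exactly these rates.

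The resulting policy satisfies (1). Under equalized odds, all groups fall in the same case with the same $\varphi_a$, so (2) holds as well. No error rate has grown by more than $4\eta$. □

*Proof of Prop. 6.* Let $n=\lfloor k/6\rfloor$. In each group, cut $[0,1]$ at the multiples of $1/n$, and make each training quantile of $R$ at levels $1/n,\dots,(n-1)/n$ a cell of its own. This gives at most $3n$ cells. Each is a point, or an interval whose length and training mass are both at most $1/n$. Report the averages of $\mathbb I[R\in I]$ and $R\,\mathbb I[R\in I]$ for each cell $I$.

Let $H_a$ be the set of policies constant on cells. The report determines their rates and losses, so the best fair policy among them is certified. Given $g$, accept exactly the cells on which $g\ge0$ throughout. At most one cell contains a sign change. On it, $g_+\le(|u|+|v|)/n$, and its target mass is at most $\min\{1,\Gamma/n\}$. So (3) holds with $\epsilon=\min\{1/n,\Gamma/n^2\}$, and Lemma 9 applies. □

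### A.2. Adjustments from Marginal Tables

We use two classical facts (DeVore & Lorentz, 1993).

First, for each $n\ge1$, Jackson's kernel gives a symmetric random angle $\Theta$ with $\mathbb E|\Theta|\le C/n$ whose density is a trigonometric polynomial of degree at most $n$. View $g$ as a function of $s=B\cos\vartheta$, put $s'=B\cos(\vartheta+\Theta)$, and define $p(s)=\mathbb P(g(s')>0)$. Then $p$ is a polynomial of degree at most $n$ that maps $[-B,B]$ into $[0,1]$, and

$$g_+(s)-g(s)p(s)\le\mathbb E|g(s)-g(s')|\le C(|u|+|v|)/n.\tag{4}$$

Second, $\sigma$ is analytic for $|\operatorname{Im}s|<\pi$. By Bernstein's theorem, there are $r\in(0,1]$, depending only on $B$, and real polynomials $\sigma_N$ of degree at most $N$ with

$$|\sigma_N-\sigma|\le Ce^{-cN}\quad\text{on the complex $r$-neighborhood $\Omega$ of }[-B,B].\tag{5}$$

Also, a polynomial of degree $n$ bounded by $1$ on $[-B,B]$ is bounded by $e^{Cn}$ on $\Omega$. Note that any polynomial in $s$ of degree at most $t$ lies in $V^{(t)}$.

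*Proof of Prop. 2, upper bound.* For bounded $t$ a lottery suffices, so let $t$ be large and $n=\lfloor t/2\rfloor$. Subtracting a constant from $\sigma_n$ gives a polynomial $\tilde\sigma$ with $0\le1-Ce^{-cn}\le\tilde\sigma/\sigma\le1$ on $[-B,B]$. For each $g$, set

$$h=\tau+\frac{\tilde\sigma}{\sigma}\,(p-\tau).$$

This lies between $\tau$ and $p$, so it is a policy. It is within $Ce^{-cn}$ of $p$, and $R(h-\tau)=\tilde\sigma(p-\tau)\in V^{(t)}$. Let $H_a(\tau,\varphi)$ be the convex hull of these policies. By (4), condition (3) holds with $\epsilon=C/t$.

It remains to choose a policy from the report alone. Call $h$ *estimable* if, in each group, $(R-\lambda)h$ is uniformly within $C/t$ of $V^{(t)}$. By (5), constants and members of $H_a$ are estimable. The report determines which policies are certified, and it determines $U(h)$ to within $C/t$ for estimable $h$. Choose a certified estimable policy whose estimate is within $1/t$ of the supremum. By Lemma 9, its regret is at most $C/t$. □

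For equalized odds, put $J=\tau-\varphi$. Since $e^s(1-R)=R$, the functions in (1) and (2) satisfy

$$P-e^sQ=-JR.\tag{6}$$

Conversely, if (6) holds and $h=\tau+P/R$, then $(1-R)(h-\varphi)=Q$.

The next lemma solves equations of this form. Write $y^S=\prod_{j\in S}e^{w_jx_j}$, and let $\|F\|_i$ be the largest sup norm among the derivatives of $F$ of orders $0,\dots,i$.

**Lemma 10.** *Let $0\le2\ell\le d$ and let $F$ be smooth on $[-B,B]$. There are $P',Q'\in V^{(d-\ell)}$ with $F(s)=P'-e^sQ'$ and $|P'|\le16^\ell e^{2B}\|F\|_{2\ell}$.*

*Proof.* For a function $G$ and $w\ne0$, define

$$G_1(z)=\frac{G(z+w)-G(z-w)}{2\sinh w},\qquad G_0(z)=G(z-w)-e^{-w}G_1(z).$$

For $w=0$, put $G_1=0$ and $G_0=G$. Then $G(z+wx)=G_0(z)+e^{wx}G_1(z)$ for $x=\pm1$. Since $|w|\le|\sinh w|$, both $\|G_0\|_{i-1}$ and $\|G_1\|_{i-1}$ are at most $2e^{|w|}\|G\|_i$, on the interval shortened by $|w|$ at each end.

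Applying this to the first $2\ell$ coordinates in turn gives

$$F(s)=\sum_{S\subseteq[2\ell]}y^SF_S,$$

where $F_S$ depends only on the other $d-2\ell$ coordinates and $|F_S|\le4^\ell e^B\|F\|_{2\ell}$. A term with $|S|\le\ell$ depends on at most $d-\ell$ coordinates. Let $P'$ be the sum of these terms. A term with $|S|>\ell$, once divided by $e^s$, no longer depends on the coordinates in $S$, so it lies in $V^{(d-\ell)}$. These quotients sum to $-Q'$. The bound follows because there are at most $4^\ell$ terms and $y^S\le e^B$. □

*Proof of Prop. 3(b).* Fix a group. Lemma 10 with $\ell=d-t$ gives $P,Q\in V^{(t)}$ with $P-e^sQ=-R$. We must make both means zero.

Take $S$ of size $t-1$. Since $d-t+2\le t$, both entries of each of the pairs

$$(y^S,\;y^Se^{-s})\qquad\text{and}\qquad(sy^S,\;sy^Se^{-s})$$

lie in $V^{(t)}$. Adding a multiple of either pair to $(P,Q)$ preserves the equation. The determinant of their mean vectors is a positive multiple of the covariance of $s$ and $e^{-s}$ under $\mu_a$ reweighted by $y^S$. This is nonzero because $s$ is nonconstant. So we can arrange $\mathbb E_aP=\mathbb E_aQ=0$.

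For a small $J>0$ common to all groups, $h=\frac12+JP/R$ lies in $[0,1]$. By (6) and Prop. 1, it is certified with rates $(\frac12,\frac12-J)$. □

*Proof of Prop. 4(a).* Let $\ell=d-t$, $N=\lfloor d/4\rfloor$ and $n=\lfloor c_1d\rfloor$, where $c_1\le1/4$. Given $g$, take $p$ from (4) and replace it by $1/d+(1-2/d)p$. Then (4) still holds, with bound $C(|u|+|v|)/d$. Define

$$P_0=\sigma_N(p-\tau),\qquad Q_0=(1-\sigma_N)(p-\varphi).$$

Both have degree at most $d/2\le t$. Their error in (6) is

$$F:=P_0-e^sQ_0+J\sigma=(\sigma_N-\sigma)\,[(p-\tau)+e^s(p-\varphi)].$$

For small enough $c_1$, (5) and the growth bound on $p$ give $|F|\le Ce^{-c_2d}$ on $\Omega$, for some $c_2>0$. Cauchy's estimate gives $\|F\|_{2\ell}\le C(2\ell)!\,r^{-2\ell}e^{-c_2d}$. Lemma 10 therefore writes $F=P'-e^sQ'$ with $P',Q'\in V^{(t)}$ and

$$|P'|\le C(4d/r)^{2\ell}e^{-c_2d}\le Ce^{-c_2d/2},$$

provided $\ell\le cd/\log d$ with $c$ small.

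The pair $(P_0-P',\,Q_0-Q')$ satisfies (6) exactly. Since $R\ge\sigma(-B)$, the function $h=\tau+(P_0-P')/R$ is within $Ce^{-cd}$ of $p$. It therefore lies in $[0,1]$ for large $d$, and it is estimable. The convex hulls of these policies satisfy the hypotheses of Lemma 9 with $\epsilon=C/d$. Choose the output as in the proof of Prop. 2. □

### A.3. Limits of Marginal Tables

*Proof of Prop. 3(a).* By Prop. 1, eq. (6) holds in the given group with $P,Q\in V^{(t)}$. Take disjoint sets $S_1,S_2$ of $t+1$ coordinates each, and fix the remaining coordinates. Summing over the coordinates in $S_1\cup S_2$, define

$$\Lambda f=\sum_x\frac{f(x)}{y^{S_2}}\prod_{j\in S_1\cup S_2}x_j.$$

A function $f$ of at most $t$ coordinates omits some $j\in S_1$, so $\Lambda f=0$. It also omits some $j\in S_2$, and $e^s/y^{S_2}$ does not depend on that coordinate, so $\Lambda(e^sf)=0$. Hence (6) gives $J\,\Lambda R=0$.

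As a function of $z=e^{w_0}$, $\Lambda R$ is rational. Since $R=zy^{[d]}-z^2(y^{[d]})^2+O(z^3)$, its coefficient of $z^2$ is a nonzero multiple of

$$\prod_{j\in S_1}\sinh(2w_j)\prod_{j\in S_2}\sinh(w_j)\ne0.$$

So $\Lambda R$ vanishes for only finitely many intercepts. For all others, $J=0$. □

*Proof of Prop. 4(b).* First let $d$ be odd. In both groups take $s=w\sum_jx_j$ with $w=B/d\le1$. Write $\hat f(S)$ for the uniform average of $f\prod_{j\in S}x_j$.

A certified policy satisfies (6) with $|Q|\le1$ and $\hat P(S)=\hat Q(S)=0$ for $|S|>t$. Since $e^s=\prod_j(\cosh w+x_j\sinh w)$, the coefficient of $[d]$ in (6) gives

$$|J|\,|\hat R([d])|=\Big|\sum_{|S|\le t}\hat Q(S)(\cosh w)^d(\tanh w)^{d-|S|}\Big|\le2^de^Bw^{d-t}.\tag{7}$$

We now bound $|\hat R([d])|$ below. The classical formula $\sigma(s)-\frac12=\int_0^\infty\sin(\xi s)/\sinh(\pi\xi)\,d\xi$ gives

$$\hat R([d])=\pm\int_0^\infty\frac{\sin^d(\xi w)}{\sinh(\pi\xi)}\,d\xi.$$

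Split the integral at the multiples of $\pi/w$. The pieces alternate in sign, and each is at most $e^{-\pi^2/w}\le1/2$ times the previous one in magnitude. So the integral is at least half of the first piece. Keeping only $\xi w\in[\pi/6,\pi/2]$, we get

$$|\hat R([d])|\ge\frac12\cdot\frac{\pi}{3w}\cdot2^{-d}\cdot2e^{-\pi^2/(2w)}\ge2^{-d}e^{-5d/B}.$$

With (7), this yields

$$|J|\le e^B\,(4e^{5/B})^d\,(B/d)^{d-t},$$

which is at most $2^{-d-1}$ when $d-t\ge Cd/\log d$ and $d\ge C$. For even $d$, give the last coordinate weight zero, fix its value, and apply the bound to $d-1$.

Finally, let both groups be the equal mixture of the uniform law and the point masses at $\pm(1,\dots,1)$. The base rates are $1/2$, so a certified policy has $U=J/4$. The policy $\mathbb I[R>1/2]$ is fair and has $U\ge(\sigma(B)-1/2)/3$. □

*Proof of Prop. 5.* Let $\nu_j$ be uniform on $\{x:|\sum_ix_i|=2j\}$. Each has base rate $1/2$. By symmetrization, the average of any $f\in V^{(t)}$ over $\{\sum_ix_i=2j\}$ is a polynomial in $j$ of degree at most $t$. So $\int f\,d\nu_j$ is a polynomial in $j^2$ of degree at most $n=\lceil t/2\rceil$.

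Let $L=\lfloor d/(2n)\rfloor\ge d/(4t)$. By Lagrange interpolation, $\nu_1$ and $\sum_{i=0}^n\alpha_i\nu_{iL}$ agree on $V^{(t)}$, where

$$\alpha_i=\prod_{0\le l\le n,\ l\ne i}\frac{1-l^2L^2}{(i^2-l^2)L^2},\qquad\sum_i\alpha_i=1.$$

For $i\ge1$,

$$|\alpha_i|\le\frac1{i^2L^2}\cdot\frac{2(n!)^2}{(n-i)!\,(n+i)!}\le\frac2{i^2L^2}.$$

Hence $\sum_{i\ge1}|\alpha_i|\le4/L^2\le\gamma$. Move the negative terms to the side of $\nu_1$ and normalize. This gives two laws with the same tables: $\nu$, with weight at least $1-\gamma$ on $\nu_1$, and $\nu'$, with weight at least $1-\gamma$ on $\nu_0$.

Under either law, $\mathrm{TPR}-\mathrm{FPR}=2\,\mathbb E[(2R-1)h]$. Under $\nu'$ this is at most $\gamma$ for every $h$. Under $\nu$ it is at least $(1-\gamma)/2$ for $h=\mathbb I[R>1/2]$. Take the target in which both groups have law $\nu$. Replacing either group's law by $\nu'$ gives a compatible target, so the other group's difference is at most $2\delta+\gamma$. □

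### A.4. Limits of Arbitrary Benchmarks

**Lemma 11.** *Let $\nu_1,\dots,\nu_N$ be laws for group 1 whose scores lie in closed intervals $I_1<\dots<I_N$ of $[1/4,1/2]$, separated by gaps of at least $\Delta>0$. Let $r_l$ be their mean scores. Let $\bar\nu_l$ and $\nu_0$ be laws with mean scores $1-r_l$ and $1/2$. Suppose that the vectors $q\in\mathbb R^N$ for which $\sum_lq_l\nu_l$ annihilates $V_1$ and $R$ form a space of dimension at least $N/2$. Let $M\in(0,1]$ and $\zeta=\min\{M,N^{-1/2}\}/8$.*

*Then there are $\theta\in(1/4,1/2)$ and mixtures $\mu^\pm$ of these laws that agree on $V_1$, have base rate $1/2$, and put weight at least $1/3$ on $\nu_0$ and at most $M/2$ on each other component. Moreover, every $h$ whose true positive rates under $\mu^+$ and $\mu^-$ differ by at most $\zeta/8$ satisfies*

$$\mathbb E_{\mu^+}\big[(R-\theta)(\mathbb I[R>\theta]-h)\big]\ge M\Delta/512.\tag{8}$$

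*Proof.* The orthogonal projector onto the stated space has trace at least $N/2$, so some diagonal entry, say the $i$th, is at least $1/2$. Its $i$th column $q$ lies in the space and has $\|q\|_2\le1$ and $q_i\ge1/2$.

The sums $G_j=\sum_{l>j}q_lr_l$ satisfy $G_0=G_N=0$ and $G_{i-1}-G_i\ge1/8$. So $|G_j|\ge1/16$ for some $1\le j<N$. Let $\theta$ be the midpoint of the gap after $I_j$, and put $D_l=|l-j-\frac12|$. Then $I_l$ is at distance at least $\Delta D_l$ from $\theta$. Define

$$\omega_l=\frac{M|q_l|}{16D_l}+\zeta|q_l|,\qquad\mu^\pm=\sum_l(\omega_l\pm\zeta q_l)\nu_l+\sum_l\omega_l\bar\nu_l+\Big(1-2\sum_l\omega_l\Big)\nu_0.$$

Since $\sum_lD_l^{-2}\le\pi^2$, Cauchy–Schwarz gives $\sum_l\omega_l\le\pi/16+1/8<1/3$. Also $\omega_l+\zeta|q_l|\le3M/8$. The stated properties of $\mu^\pm$ follow.

The two true positive rates differ by $4\zeta\sum_lq_l\mathbb E_{\nu_l}[Rh]$, so this sum has magnitude at most $1/32$. With $\mathbb I[R>\theta]$ in place of $h$, the sum equals $G_j$. Writing $e_l=\mathbb E_{\nu_l}|h-\mathbb I[R>\theta]|$, we conclude that $\sum_l|q_l|e_l\ge1/32$. The integrand in (8) is nonnegative, so its expectation is at least

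$$\sum_l\frac{M|q_l|}{16D_l}\cdot\Delta D_l\,e_l\ge\frac{M\Delta}{512}.\qquad\square$$

*Proof of Prop. 7.* In group 1, let $X=R$ be uniform on $[0,1]$ in training. Put $N=2k+4$, $\Delta=1/(8N)$ and $M=\min\{1,\Gamma\Delta\}$. Divide $[1/4,1/2]$ into $2N$ equal intervals, and let the $\nu_l$ be uniform on alternate ones. Let $\bar\nu_l$ be their reflections about $1/2$, and let $\nu_0$ be uniform on $[0,1]$. There are at most $k+2$ linear conditions on $q$, so Lemma 11 applies. The densities of $\mu^\pm$ are at most $1+M/(2\Delta)\le\Gamma$.

Group 2 has the same law in training and target. We choose it and the shares so that the best threshold in group 1 is $\theta$.

- For equal opportunity, let its score be the constant $3/4$. It contributes $\pi_2\mathrm{TPR}_2/4$ to $U$. Choose the shares so that $\theta=\pi_1/(1+\pi_1)$, and put $\kappa=(1+\pi_1)/2$.
- For equalized odds, let its score take values in $\{0,1\}$ with mean $3/4$. It contributes $\pi_2(3\,\mathrm{TPR}_2-\mathrm{FPR}_2)/8$. Choose the shares so that $\theta=(1+\pi_1)/4$, and put $\kappa=1$.

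In both cases, group 2 can attain any values in $[0,1]$ for its constrained rates. Substituting $\mathrm{TPR}_1=2\mathbb E_1[Rh]$ and $\mathrm{FPR}_1=2\mathbb E_1[(1-R)h]$ gives

$$U(h)=\kappa\,\mathbb E_1[(R-\theta)h]+\text{a linear function of the disparities}.\tag{9}$$

The two targets built from $\mu^\pm$ are compatible, so the adjustment returns the same $h$ on both. If a disparity exceeds $\zeta/16$ in magnitude on either, then (i) holds. Otherwise, as group 2 is unchanged, group 1's true positive rates differ by at most $\zeta/8$, and (8) holds.

On the target built from $\mu^+$, replace $h$ in group 1 by $\mathbb I[R>\theta]$, and move group 2's rates so as to keep the disparities. This is feasible: the weight on $\nu_0$ keeps group 1's new rates in $[1/48,47/48]$, and $\zeta/16\le1/128$. By (8) and (9), the loss falls by at least $M\Delta/1024$, which gives (ii). □

*Proof of Prop. 2, lower bound.* In group 1 take $s=d^{-1}\sum_jx_j$, and in group 2 take $s=\log3$. Put $N=2t+4\le d/2$. At least $d/2$ levels of $\sum_jx_j$ are negative, and their scores lie in $(1/4,1/2)$. Choose $N$ of them, spaced $\lfloor d/(2N)\rfloor$ levels apart. As $\sigma'\ge1/6$ on $[-1,0]$, their scores are separated by at least $\Delta=1/(12N)$.

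Let the $\nu_l$ be uniform on these levels, let $\bar\nu_l$ be their images under $x\mapsto-x$, and let $\nu_0$ be uniform on the cube. Under $\nu_l$, the mean of $\prod_{j\in S}x_j$ depends on $S$ only through $|S|$. So annihilating $V^{(t)}$ and $R$ imposes at most $t+2$ conditions, and Lemma 11 applies with $M=1$.

Choose the shares as in the equal opportunity case above. A certified policy has equal true positive rates under $\mu^+$ and $\mu^-$. By (8) and (9), its regret on the target built from $\mu^+$ is at least $\Delta/1024\ge c/t$. □
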